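# OPTIMALITY CONDITIONS FOR SYSTEMS WITH INSUFFICIENT DATA: A CORRECTION AND A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

We derive Papageorgiou's optimality conditions for nonlinear evolution systems with undetermined initial state from a single integration by parts. His theorem is false as printed, and we prove a corrected form, for pairs along which the state gradient of the cost is square integrable. The conditions are necessary if his derivative bounds hold in a tube around the pair, or if the state equation has the differentiability that his proof takes for granted. They are sufficient if the admissible set or the Hamiltonian is convex. Examples show that these qualifications cannot be omitted.

## 1. INTRODUCTION

Following Lions [8], a control system is said to have insufficient data when its initial state is known only to lie in a given set. For such systems, with nonlinear monotone dynamics and convex cost, Papageorgiou [11, Theorem 3.1] (see also [10]) states that optimality is equivalent to an adjoint equation and two minimum principles. His proof uses the Dubovitskii–Milyutin formalism [4], as do the treatments of related problems in [1, 6, 12].

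That statement cannot be proved as it stands. Its hypotheses are contradictory unless the control space is $\{0\}$, and in that case both implications fail (Section 4). We prove a corrected theorem with the same conclusions, apart from a misprinted sign. It adds the qualifications listed in the abstract. It drops the assumptions of coercivity, dissipativity, bounded controls and nonempty interiors. It also covers the case in which the differentiability and convexity that the original argument uses without proof are granted.

Both implications come from one exact formula for the increment of the cost. No cones, separation theorem, Lyusternik theorem or discussion of abnormal multipliers is needed. Unlike the usual variational argument (see [7]), the proof does not differentiate the state with respect to the control. An energy estimate is enough.

The underlying ideas are known. Increment formulas go back to Rozonoer [13], and sufficiency under a convex Hamiltonian to Mangasarian [9]. Ito, Kunisch and Peichl [5] showed, in shape optimisation, that Lipschitz dependence of the state suffices to differentiate a cost. A different exact increment formula, for semilinear equations with a differentiable flow, appears in [3]. Our contribution is the correction, together with short remainder estimates that make this method work in the setting of [11].

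## 2. PRELIMINARIES

Let $T=[0,b]$, with Lebesgue measure. Let $X\hookrightarrow H\hookrightarrow X^*$ be a Gelfand triple, with $X$ a separable reflexive Banach space and $H$ a Hilbert space. The three norms are $\|\cdot\|$, $|\cdot|$, $\|\cdot\|_*$, the inner product is $(\cdot,\cdot)$ and the duality is $\langle\cdot,\cdot\rangle$. Controls take values in a separable Banach space $Y$. Put $W=\{x\in L^2(X):\dot x\in L^2(X^*)\}$.

We study the problem

$$
(*)\qquad\left\{\begin{array}{l}
\text{minimise } J(x,u)=\displaystyle\int_0^b L(t,x(t),u(t))\,dt\ \text{ over } W\times L^2(Y),\\[2mm]
\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\quad x(0)\in C,
\end{array}\right.
$$

where $f(t,y,v)=B(t,y)v-A(t,y)$. Pairs satisfying the constraints are called *admissible*. The following hypotheses are all among those of [11].

**H(A):** $A:T\times X\to X^*$ is measurable in $t$ and $C^1$ in $y$. For some $\theta,a_1>0$ and $a\in L^2_+$,
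$$\langle A(t,y)-A(t,z),y-z\rangle\ge\theta\|y-z\|^2,\qquad \|A(t,y)\|_*\le a(t)+a_1\|y\|.$$

**H(B):** $B:T\times H\to\mathcal L(Y,X^*)$ is continuous in $y$, and $B(t,y)v$ is measurable in $t$ and $C^1$ in $y$, with derivative $B_x(t,y,v)$. For some $\beta_1,\beta_2\in L^2_+$ and $\beta_3\in L^\infty_+$,
$$\|B(t,y)v\|_*\le\beta_1(t)+\beta_2(t)|y|+\beta_3(t)\|v\|.$$

**H(L):** $L:T\times H\times Y\to\mathbb R$ is measurable in $t$. In $(y,v)$ it is convex and continuously Gateaux (hence Fréchet) differentiable. The functional $J$ is finite on $L^\infty(H)\times L^2(Y)$.

**H(U):** $U$ has a Borel graph and nonempty closed convex values.

**H(C):** $C\subseteq H$ is convex.

Fix $(x,u)\in W\times L^2(Y)$. For $\rho\ge0$ we consider one more hypothesis.

**H$_\rho$:** There is $\eta>0$ such that, for almost all $t$,

1. $\|A_x(t,y)\|_{\mathcal L(X,X^*)}\le\eta$ whenever $\|y-x(t)\|\le\rho$;
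2. $\|B_x(t,y,v)\|_{\mathcal L(H,X^*)}\le\eta$ whenever $|y-x(t)|\le\rho$ and $\|v-u(t)\|\le\rho$;

and moreover

3. $L_x(\cdot,x(\cdot),u(\cdot))\in L^2(X^*)$.

For $\rho=0$, items (1) and (2) are the bounds assumed in [11, Theorem 3.1]. Item (3) is missing from that theorem, although the proof uses the stronger condition $L_x\in L^2(H)$.

We shall use three standard facts.

* $W$ embeds continuously in $C(T,H)$, the space $C^1(T,X)$ is dense in $W$, and $\int_0^b(\langle\dot p,h\rangle+\langle\dot h,p\rangle)\,dt=(p,h)\big|_0^b$ for $p,h\in W$ [15, Proposition 23.23].
* (Castaing) Under H(U) there are measurable $v_k:T\to Y$ such that $\{v_k(t)\}_{k\ge1}$ is a dense subset of $U(t)$ for every $t$ [2, Theorem III.30].
* (Lions) Call $G:T\times X\to X^*$ *regular* if it is measurable in $t$, continuous in $h$, and $\|G(t,h)\|_*\le\gamma(t)+K\|h\|$ for some $\gamma\in L^2$ and $K>0$. Suppose that $G$ is regular, monotone in $h$, and $\langle G(t,h),h\rangle\ge\alpha\|h\|^2$ with $\alpha>0$. Then for all $e\in L^2(X^*)$ and $h_0\in H$, the problem $\dot h+G(t,h)=e$, $h(0)=h_0$ has a unique solution in $W$ [14, Proposition III.4.1], [15, Theorem 30.A].

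**Proposition 2.1.** *Let $G$ be regular, with*
$$\langle G(t,h)-G(t,k),h-k\rangle\ge\theta\|h-k\|^2-\eta\,|h-k|\,\|h-k\|.$$
*Then for each $h_0\in H$ the problem $\dot h+G(t,h)=0$, $h(0)=h_0$ has a unique solution in $W$, and*
$$\|h\|_{C(T,H)}+\|h\|_{L^2(X)}\le M\big(|h_0|+\|G(\cdot,0)\|_{L^2(X^*)}\big),$$
*where $M$ depends only on $\theta,\eta,b$.*

PROOF: Put $\lambda=\eta^2/(2\theta)$, so that $\eta|z|\|z\|\le\frac\theta2\|z\|^2+\lambda|z|^2$. The substitution $h=e^{\lambda t}k$ replaces $G$ by $\tilde G(t,k)=e^{-\lambda t}G(t,e^{\lambda t}k)+\lambda k$, which is strongly monotone with constant $\theta/2$. Apply Lions' theorem to $\tilde G(t,k)-\tilde G(t,0)$ with $e=-\tilde G(\cdot,0)$. Testing the equation with $k$ gives
$$\tfrac12\tfrac{d}{dt}|k|^2+\tfrac\theta4\|k\|^2\le\theta^{-1}\|G(t,0)\|_*^2,$$
and integration gives the estimate. $\square$

From now on $L_x$ and $L_u$ are evaluated at $(t,x(t),u(t))$, and
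$$D(t)=A_x(t,x(t))-B_x(t,x(t),u(t))\in\mathcal L(X,X^*).$$

**Proposition 2.2.** *Under H(A), H(B), H(L) and H$_0$, there is a unique $p\in W$ with*
$$-\dot p+D^*p=-L_x,\qquad p(b)=0.\tag{2.1}$$

PROOF: The operators $D(t)$ are uniformly bounded. The function $\langle D(t)h,k\rangle$ is a limit of difference quotients, so it is measurable. Since $X^*$ is separable, $D(t)h$ and $D^*(t)k$ are measurable too. Differentiating the monotonicity inequality in H(A) gives
$$\langle D^*h,h\rangle=\langle Dh,h\rangle\ge\theta\|h\|^2-\eta|h|\|h\|.$$
Now reverse time and apply Proposition 2.1. $\square$

## 3. NECESSARY AND SUFFICIENT CONDITIONS

**Theorem 3.1.** *Assume H(A), H(B), H(L), H(U), H(C). Let $(x,u)\in W\times L^2(Y)$ satisfy H$_0$, and put $x_0=x(0)$. Consider the conditions:*

(a) *$(x,u)$ is admissible;*

(b) *there is $p\in W$ solving the adjoint equation (2.1);*

(c) *with $g(t)=L_u-B^*(t,x(t))p(t)\in Y^*$, the minimum principles hold:*
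$$\langle g(t),v-u(t)\rangle\ge0\ \text{ for all } v\in U(t),\ \text{a.e.},\qquad (-p(0),c-x_0)\ge0\ \text{ for all } c\in C.$$

*They are **necessary** for $(x,u)$ to solve $(*)$ if either*

(N1) *H$_\rho$ holds for some $\rho>0$, or*

(N2) *the map $F:W\times L^2(Y)\to L^2(X^*)$, $F(y,v)=f(\cdot,y(\cdot),v(\cdot))$, is continuously Fréchet differentiable at $(x,u)$.*

*They are **sufficient** for $(x,u)$ to solve $(*)$ if either*

(S1) *the admissible pairs form a convex set, or*

(S2) *the Hamiltonian $L(t,y,v)-\langle f(t,y,v),p(t)\rangle$ is convex on $X\times U(t)$ for almost all $t$.*

PROOF: Condition (b) is Proposition 2.2, and (a) holds in both parts. So only (c) is at issue. We often suppress the argument $t$ of functions.

**The increment formula.** For $(h,w)\in H\times Y$ put
$$s(t,h,w)=L(t,x+h,u+w)-L(t,x,u)-(L_x,h)-\langle L_u,w\rangle .$$
This function is convex in $(h,w)$, and
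$$0\le s(t,h,w)\le L(t,x+h,u+w)+L(t,x-h,u-w)-2L(t,x,u).$$
By H(L), it is therefore integrable along every $(h,w)\in L^\infty(H)\times L^2(Y)$. Taking $h=0$ shows that $\langle L_u,w\rangle$ is integrable as well.

Let $(x+h,u+w)$ be admissible. Define $r\in L^2(X^*)$ by
$$r=\dot h+Dh-B(t,x)w=f(t,x+h,u+w)-f(t,x,u+w)+Dh.\tag{3.1}$$
By (2.1) and integration by parts,
$$\int_0^b(L_x,h)\,dt=\int_0^b\langle\dot p-D^*p,h\rangle\,dt=-(p(0),h(0))-\int_0^b\langle B(t,x)w+r,p\rangle\,dt.$$
Hence
$$J(x+h,u+w)-J(x,u)=(-p(0),h(0))+\int_0^b\langle g,w\rangle\,dt+\int_0^b\big[s(t,h,w)-\langle r,p\rangle\big]\,dt.\tag{3.2}$$

**Necessity under (N1).** Fix $c\in C$ and a bounded measurable $w$ with $u+w\in U$ a.e. Put $u_n=u+w/n$, for $n$ so large that $\|w\|_\infty\le n\rho$.

*Step 1: nearby admissible pairs.* Let $\pi$ be the projection of $H$ onto the ball $\{|h|\le\rho\}$, which is nonexpansive. Put
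$$G_n(t,h)=A(t,x+h)-A(t,x)-B(t,x+\pi h)u_n+B(t,x)u.$$
By H(A), H(B) and H$_\rho$(2), Proposition 2.1 applies to $G_n$ with constants independent of $n$. Also $G_n(t,0)=-B(t,x)w/n$. So the solution $h_n$ with $h_n(0)=(c-x_0)/n$ satisfies
$$\|h_n\|_{C(T,H)}+\|h_n\|_{L^2(X)}=O(1/n).\tag{3.3}$$
For large $n$ we have $\pi h_n=h_n$, and then $(x+h_n,u_n)$ is admissible. Let $r_n$ be its remainder (3.1).

*Step 2: $n\int_0^b\langle r_n,p\rangle\,dt\to0$.* Write $\|r_n(t)\|_*=\omega_n(t)\|h_n(t)\|$, with $\omega_n=0$ where $h_n=0$. The mean value inequality gives
$$\omega_n\le\sup_{0\le\sigma\le1}\|f_x(t,x+\sigma h_n,u_n)-f_x(t,x,u)\|_{\mathcal L(X,X^*)}.$$
By (3.3), $\sum_n\|h_n\|^2_{L^2(X)}<\infty$, so $h_n(t)\to0$ in $X$ a.e. Since $f_x$ is continuous in the state and affine in the control, $\omega_n\to0$ a.e.

Moreover $\omega_n\le K(1+a+\|x\|)\in L^2$, with $K$ independent of $n$. Where $\|h_n\|\le\rho$, this follows from H$_\rho$. Where $\|h_n\|>\rho$, use H$_\rho$(2) for the terms in $B$, and
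$$\|A(t,x+h_n)-A(t,x)\|_*\le\big(a_1+2(a+a_1\|x\|)/\rho\big)\|h_n\|.$$
By dominated convergence and (3.3),
$$n\|r_n\|_{L^1(X^*)}\le\|\omega_n\|_{L^2}\cdot n\|h_n\|_{L^2(X)}\to0.$$

Thus the functionals $\varphi\mapsto n\int_0^b\langle r_n,\varphi\rangle\,dt$ tend to zero on $C^1(T,X)$. By (3.1) and integration by parts, they equal
$$(nh_n,\varphi)\big|_0^b+\int_0^b\langle D^*\varphi-\dot\varphi,nh_n\rangle\,dt-\int_0^b\langle B(t,x)w,\varphi\rangle\,dt,$$
so by (3.3) they are bounded in $W^*$. By density they tend to zero at $\varphi=p$.

*Step 3: the integral of $q_n(t)=n\,s(t,h_n(t),w(t)/n)$ tends to zero.* By (3.3), the functions $\zeta_n=(nh_n,w)$ are uniformly bounded in $H\times Y$. Fréchet differentiability of $L$ gives $0\le q_n(t)\to0$. So there is a first index $m(t)$ at which the sequence $q_n(t)$ attains its maximum. The function $\zeta(t)=\zeta_{m(t)}(t)$ is bounded and measurable. Since $s(t,\cdot)$ is convex and vanishes at $0$,
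$$q_n(t)\le m(t)\,s\big(t,\zeta(t)/m(t)\big)\le s(t,\zeta(t)).$$
The right side is integrable, so dominated convergence applies.

*Step 4: conclusion.* Apply (3.2) to $(x+h_n,u_n)$, multiply by $n$ and let $n\to\infty$. Optimality gives
$$(-p(0),c-x_0)+\int_0^b\langle g,w\rangle\,dt\ge0.$$
The choice $w=0$ gives the second minimum principle. For the first, take Castaing's selections $v_k$ and let $E_k=\{t:\langle g,v_k-u\rangle<0\}$. The choice
$$c=x_0,\qquad w=\mathbf 1_{E_k}\frac{v_k-u}{1+\|v_k-u\|}$$
is allowed because $U(t)$ is convex, and it shows that $E_k$ is null. Outside $\bigcup_kE_k$, the inequality extends by density to all $v\in U(t)$.

**Necessity under (N2).** Here Steps 1 and 2 are immediate. Pointwise limits of difference quotients show that $F'(x,u)(h,w)=B(t,x)w-Dh$. By Proposition 2.1, the map $h\mapsto(\dot h+Dh,h(0))$ is an isomorphism of $W$ onto $L^2(X^*)\times H$. So the implicit function theorem gives admissible pairs $(x+h_n,u+w/n)$ with $h_n(0)=(c-x_0)/n$ and $\|h_n\|_W=O(1/n)$. Differentiability of $F$ gives $\|r_n\|_{L^2(X^*)}=o(1/n)$. Steps 3 and 4 are unchanged.

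**Sufficiency.** Let $(x+h,u+w)$ be admissible. By (c), the first two terms on the right of (3.2) are nonnegative. It remains to see that $s-\langle r,p\rangle\ge0$ a.e.

Under (S2) this holds because $s-\langle r,p\rangle$ is the first-order Taylor remainder of the Hamiltonian. Under (S1), each pair $(x+h/n,u+w/n)$ is admissible, so
$$\dot h=n\big[f(t,x+h/n,u+w/n)-f(t,x,u)\big]\quad\text{a.e.}$$
Letting $n\to\infty$ gives $r=0$, and we know that $s\ge0$. $\square$

REMARK. Condition (N2) is asserted in the proof in [11], but it does not follow from the hypotheses there (Example 4.2). The sufficiency argument there is one of convex programming and presupposes (S1). The first inequality in (c) is printed in [11, Theorem 3.1] with $\le$, although the proof there arrives at $\ge$. Finally, H$_0$(3) costs no generality: given H$_0$(1) and (2), condition (b) forces $L_x=\dot p-D^*p\in L^2(X^*)$.

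## 4. EXAMPLES

**Example 4.1 (linear systems).** Let $A(t,\cdot)$ be linear and let $B$ be independent of the state. By homogeneity $\|A(t,\cdot)\|\le a_1$, so H$_\rho$(1) and (2) hold for all $\rho$. Condition (S1) holds too. Thus a pair satisfying H$_0$(3) is optimal if and only if (a), (b) and (c) hold.

This applies, for any cost satisfying H(L), to the parabolic system of [11, Section 4]. There $X=H_0^1(V)$ for a bounded domain $V$, $H=Y=L^2(V)$, the operator $A(t)$ is uniformly elliptic, $B$ is the inclusion, and $U(t)$ is a ball.

We now turn to the printed theorem. It assumes that $\sup\{\|v\|:v\in U(t)\}$ is square integrable, and that the set of $L^2$ selections of $U$ has an interior point $u_0$ in $L^2(Y)$. *These assumptions force $Y=\{0\}$.* Indeed, let $v\in Y$. Replacing $u_0$ by $v$ on any short enough interval gives another selection, so $v\in U(t)$ a.e. If $v\ne0$, then applying this to $v,2v,3v,\dots$ shows that $U(t)$ is unbounded a.e.

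Unless stated otherwise, the next three examples have $Y=\{0\}$, $B=0$ and $x\equiv0$. They satisfy every hypothesis of [11, Theorem 3.1], where we read the uniformity in $t$ required of $A$ as referring to the constant $\theta$. An inactive control can be added to each, so discarding the interior assumption does not repair the statement.

**Example 4.2 (necessity fails under H$_0$ alone).** Let $T=[0,2]$, $X=H=\mathbb R$ and $C=[0,1]$. The function $\psi(\sigma)=2\sigma|\sigma|/(1+\sigma^2)$ is bounded, increasing and $C^1$, with $\psi(0)=\psi'(0)=0$ and $\psi(1)=1$. Put
$$A(t,y)=y+\psi\big(y/|1-t|\big)\ \ (t\ne1),\qquad A(1,y)=y,\qquad L(t,y)=-\mathbf 1_{[1,2]}(t)\,y.$$
Then $A_x(t,0)=1$, so H$_0$ holds.

For every admissible $y$, the function $|y|$ is nonincreasing, so $y\ge0$. Also $\dot y\le-1$ wherever $y(t)>1-t>0$. Hence $y(t)\le1-t$ on $[0,1]$, and $y=0$ on $[1,2]$. All admissible states therefore have cost $0$, and $x\equiv0$ is optimal. But (2.1) gives $p(0)=e^{-1}-e^{-2}>0$, so (c) fails at $c=1$.

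The same argument works for $A(t,y)=y$, $Y=\mathbb R$, $U=[1,2]$, $u\equiv1$ and $B(t,y)v=-\psi(y/|1-t|)v$, with $B(1,\cdot)=0$. So in (N1), neither of the two bounds can be restricted to $\rho=0$.

**Example 4.3 (sufficiency fails without convexity).** Let $T=[0,1]$, $X=H=\mathbb R^2$, $C=[-1,1]\times[0,1]$, and
$$A(t,y)=(y_1,\ y_2+1-\cos y_1),\qquad L(t,y)=y_2.$$
Then $A(t,0)=0$, H(A) holds with $\theta=1/2$, and H$_\rho$ holds for all $\rho$. The adjoint state is $p(t)=(0,e^{t-1}-1)$. Thus $(-p(0),c)=(1-e^{-1})c_2\ge0$ on $C$, and (a), (b), (c) hold.

However, the trajectory starting at $(\sigma,0)$, with $0<\sigma\le1$, has
$$y_2(t)=-\int_0^te^{\tau-t}\big(1-\cos(\sigma e^{-\tau})\big)\,d\tau<0\qquad(t>0).$$
Its cost is negative, so $x\equiv0$ is not even a local minimiser.

**Example 4.4 (H$_0$(3) is not automatic).** Let $T=C=[0,1]$, $X=H=\mathbb R$, $A(t,y)=y$, and $L(t,y)=t^{-1/2}y$ for $t>0$. Then $x\equiv0$ is optimal. The adjoint equation reads $\dot p=p+t^{-1/2}$, which has no solution in $W$.
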